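# Dynamics of Gradient Descent with Large Step Size Near General Flat Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\lambda_*$ be a locally minimal value of the sharpness on a manifold of minimisers. MacDonald and Vidal [13] proved a normal form and three convergence theorems for gradient descent (GD) with step size $\eta$ near $2/\lambda_*$. They require the sharpness to be Morse–Bott, a line through each flat minimum to be exactly invariant, and a bifurcation coefficient $\alpha$ to be stationary at the flat minima. We prove a normal form without these three hypotheses and deduce convergence theorems for analytic losses in all three regimes. Below the threshold, we reduce the dependence of the transient on the initial amplitude from polynomial to logarithmic. At the threshold, we obtain sharp rates at degenerate flat minima. Above it, a new effect appears: GD drifts along the flat minima, performing Riemannian GD on $1/\alpha$ with step size of order $(\lambda_*-2/\eta)^2$. The theory covers two-layer diagonal linear networks that fall outside [13].

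## 1 Introduction

We study orbits $w_{t+1}=G(w_t)$ of the gradient descent map
$$G(w)=w-\eta\nabla\ell(w),\qquad w\in\mathbb R^p .$$
Classical guarantees need $\eta\lambda<2$, where the *sharpness* $\lambda$ is the top eigenvalue of the Hessian. Neural networks are routinely trained at or beyond this threshold [4]. When the minimisers form a manifold $M$, the last of them to lose stability as $\eta$ grows are the *flat minima*, at which $\lambda|_M$ is smallest. This paper concerns the dynamics near them.

**The contributions of [13]:** Extending [12], MacDonald and Vidal analyse least squares near a manifold $F\subset M$ of flat minima of sharpness $\lambda_*$. Put $\varepsilon=\lambda_*-2/\eta$. They prove linear convergence to $M$ for $\varepsilon<0$, and convergence to $F$ at rate $t^{-1/2}$ for $\varepsilon=0$. For small $\varepsilon>0$ they prove convergence to a period-two orbit at rate $(1-c\varepsilon)^t$. They assume that the top eigenvalue is simple, with eigenvector $\nu$, and that a coefficient $\alpha$ is positive. They also assume:

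- **(MB)** $\lambda$ is Morse–Bott along $F$.
- **(INV)** For every $z\in F$, the line $z+\mathbb R\nu(z)$ is invariant under GD near $z$.
- **(STAT)** The derivative of $\alpha$ vanishes on $F$.

Condition (INV) constrains infinitely many Taylor coefficients of $\ell$. It holds for matrix factorisation, but fails in simple regression problems (Section 3.3).

**Technical challenges of analysis:** Removing these hypotheses raises three difficulties.

1. Without (INV), the remainder in the tangential update need not vanish on $F$, although the leading term does.
2. The normal form in [13] comes from a singular PDE, which is solved using (MB) and (STAT).
3. Without (MB), one would like to use the Łojasiewicz inequality. However, centre manifolds are generally not analytic, and the loss is not monotone along orbits.

**Paper contributions:** We replace the centre manifold and the PDE by a variational reduction, which preserves analyticity. An invariant cone then ties this reduction to the true dynamics.

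> Slightly above the stability threshold, GD descends an *effective sharpness* $\Sigma_\eta\approx(\lambda-2/\eta)/\sqrt\alpha$. It first makes $\lambda$ small and then, far more slowly, makes $\alpha$ large.

1. We prove a normal form without (MB), (INV) or (STAT), for losses that need not be least squares (Theorem 4.1).
2. We prove subcritical, critical and supercritical convergence theorems for analytic losses. The set $F$ may be singular, and $\lambda$ may be degenerate to any order (Theorems 5.1–5.3).
3. Under (MB), we identify the drift along $F$ and the minima it selects. We also recover the rate of [13] under (INV), and show that it fails in general (Theorem 5.4 and Proposition 6.1).
4. We verify our assumptions for diagonal linear networks, and show that the two remaining hypotheses on $\lambda$ and $\alpha$ cannot be dropped (Propositions 3.5 and 6.1).

## 2 Related work

**Gradient descent with small step size:** For analytic objectives, the Łojasiewicz inequality [11] turns sufficient decrease into convergence of the iterates [1]. We apply that argument to two Lyapunov functions other than the loss.

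**Gradient descent with large step size:** Sharpness reduction by oscillation was analysed in [2, 5]. Criteria for stable period-two orbits near an isolated minimum appear in [3] in one dimension and in [14] in general. Gan [7] studies the threshold step size at points of $M$ where $\nabla_M\lambda\ne0$, which excludes flat minima. The closest results to ours are [12, 13], from which we take the setting and the three regimes. A Lyapunov argument for the critical regime, under (MB), (INV) and (STAT), is given in [13].

**Variational description of oscillations:** Litman [10] introduced the *edge coupling*, whose critical points are the fixed points and period-two orbits of GD. He also reduced it at a nondegenerate minimum and computed its quartic term. Regis and Chewi [16] model GD by continuous-time descent–ascent on this function. Regis [15] relates its inertia to linear stability, and we reuse his argument in Appendix B.4. Using a maximum over the ascent variable as a potential is familiar from minimax optimisation [9]. What we add is a reduction along $M$ with error bounds strong enough to prove convergence of the discrete iterates.

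## 3 Theoretical setting

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $H=\nabla^2\ell$, and $H^+$ for the pseudoinverse of $H$. Riemannian gradients on $M$ and $F$ are $\nabla_M$ and $\nabla_F$. For a sequence, $\Delta a=a_{t+1}-a_t$. Differences of points of $M$ are taken in $\mathbb R^p$.

### 3.2 Problem setting

Let $\ell:\mathbb R^p\to[0,\infty)$ be $C^\infty$, let $M=\ell^{-1}\{0\}$, and let $K\subset M$ be nonempty and compact. The set $K$ may be a single point.

**Assumption 3.1.** Near $K$, the set $M$ is a smooth submanifold and $\ker H(x)=T_xM$.

This holds for $\ell=\frac12|f-\tau|^2$ when $\tau$ is a regular value of $f$. It gives $|\nabla\ell|\asymp\operatorname{dist}(\cdot,M)$ and $\ell\asymp\operatorname{dist}(\cdot,M)^2$ near $K$.

**Assumption 3.2.** On $K$, the top eigenvalue $\lambda$ of $H$ is simple and equals a constant $\lambda_*>0$. Moreover $\lambda\ge\lambda_*$ on a neighbourhood of $K$ in $M$.

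Let $F\supset K$ be the set where $\lambda=\lambda_*$ in this neighbourhood, and let $\nu$ be a unit top eigenvector. On $M$ near $K$, define
$$\omega=\nabla^3\ell[\nu,\nu],\qquad \alpha=\langle\omega,H^+\omega\rangle-\tfrac13D^4\ell[\nu,\nu,\nu,\nu].$$
This is the coefficient $\alpha_\eta$ of [13] evaluated at $\eta=2/\lambda$.

**Assumption 3.3.** $\alpha>0$ on $K$.

**Assumption 3.4.** For some $c>0$ and $\theta\in[\frac12,1)$, one has $|\nabla_M\lambda|\ge c(\lambda-\lambda_*)^\theta$ near $K$.

Assumption 3.4 is *automatic for analytic losses*. In that case $M$ and $\lambda$ are analytic by the implicit function theorem, and Łojasiewicz's theorem [11] applies. It states that if an analytic function $g$ equals $g_0$ on a compact set, then $|\nabla g|\ge c|g-g_0|^\theta$ near that set, for some $c>0$ and $\theta\in[\frac12,1)$.

For smooth losses, (MB) gives Assumption 3.4 with $\theta=\frac12$. Hence the hypotheses of [13] imply ours, with $K$ any point of $F$.

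We use the notation
$$\varepsilon=\lambda_*-2/\eta,\qquad \delta=\max(-\varepsilon,0),\qquad L=\lambda-\lambda_*,\qquad \mu=\lambda-2/\eta=L+\varepsilon .$$
Throughout, $U=\{w:\operatorname{dist}(w,K)\le\rho\}$ and $|\varepsilon|\le\rho$, where $\rho>0$ is sufficiently small. Constants, including those in $O,\lesssim,\asymp$, are independent of $\rho$, $\eta$ and the orbit. The exception is the prefactor of a convergence rate as $t\to\infty$. The symbol $o(1)$ denotes a quantity that tends uniformly to zero with $\rho$.

An orbit is *$r$-close* if $\operatorname{dist}(w_0,K)\le r$ and $|\varepsilon|\le r$. *Sufficiently close* means $r$-close for some $r>0$ that depends only on $\ell$, $K$ and $\rho$.

### 3.3 Case study: diagonal linear networks

Let $X\in\mathbb R^{q\times p}$ and $f(w)=X(w\odot w)$, where $\odot$ is the entrywise product. Let $\ell=\frac12|f-\tau|^2$, where $\tau$ is a regular value in the range of $f$.

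**Proposition 3.5.** Assumptions 3.1–3.4 hold with $K=\{x\}$ at every local minimiser $x$ of $\lambda|_M$ where $\lambda$ is simple. If $X$ has positive entries, they hold with $K=F$ the set of all global minimisers of $\lambda|_M$. For
$$X=\begin{pmatrix}2&1&3\\1&2&3\end{pmatrix},\qquad \tau=\begin{pmatrix}5\\4\end{pmatrix},$$
no point $z\in M$ has a locally invariant line $z+\mathbb R\nu(z)$.

The proof is in Appendix C.

## 4 Normal form for GD near general flat minima

Given an orbit, set
$$m_t=\tfrac12(w_t+w_{t+1}),\qquad a_t=\tfrac12(-1)^t(w_t-w_{t+1}).$$
The *base point* $x_t$ is the point of $M$ nearest to $m_t$. The *amplitude* is $y_t=\langle a_t,\nu(x_t)\rangle$, with signs chosen so that $\nu(x_{t+1})$ is close to $\nu(x_t)$. Put $Y_t=y_t^2$.

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, there are $\kappa<1$ and a smooth function $h(\eta,x,Y)$ with the following properties. The function $h$ is defined for $x\in M$ near $K$ and small $Y\ge0$, is analytic if $\ell$ is, and satisfies
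$$h=\mu(x)-\tfrac14\alpha(x)Y+O(Y^2),\qquad s:=\partial_Y(Yh)=\mu(x)-\tfrac12\alpha(x)Y+O(Y^2).$$
Period-two orbits near $K$ correspond bijectively to solutions $(x,Y)$ of $\nabla_Mh=0$, $s=0$ with $Y>0$. Every orbit has a time $t_0\in\{0,1,\dots,\infty\}$ such that the following hold until it leaves $U$.

1. For $t<t_0$, one has $|w_{t+2}-w_t|\le2\kappa^t|w_2-w_0|$.
2. For $t\ge t_0$, with $h$ and $s$ evaluated at $(x_t,Y_t)$,
$$x_{t+1}=x_t-\tfrac\eta2Y_t\Big(\nabla_Mh+O\big(|s|+|y_t||\nabla_Mh|\big)\Big),\tag{1}$$
$$y_{t+1}=y_t\Big(1+\eta s+O\big(|y_t||s|+Y_t|\nabla_Mh|\big)\Big),\tag{2}$$
$$w_t=x_t+(-1)^ty_t\nu(x_t)+o(1)|y_t|,\qquad |w_{t+2}-w_t|\lesssim Y_t|\nabla_Mh|+|y_t||s|.\tag{3}$$

The remainders in (1) and (2) vanish exactly on the period-two orbits, wherever these lie. This property takes the place of (INV).

Call an orbit *exceptional* if it stays in $U$ and $\operatorname{dist}(w_t,M)=O(\kappa^t)$. Such orbits are excluded in [13] by the condition $y_{1,0}\ne0$.

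**Proposition 4.2.** For each $\eta$, the initial points of exceptional orbits form a Lebesgue null set. A non-exceptional orbit with $t_0<\infty$ has $y_{t_0}\neq0$. A non-exceptional orbit that stays in $U$ and has $t_0=\infty$ converges to a period-two orbit at rate $O(\kappa^t)$.

**Proposition 4.3.** Suppose also that Assumption 3.3 holds and $\varepsilon>0$. Let $Y_*(x)>0$ be the small solution of $s(x,Y)=0$, and define the *effective sharpness* $\Sigma_\eta(x)=\sqrt{Y_*\,h(x,Y_*)}$. Then
$$Y_*=2\mu/\alpha+O(\mu^2),\qquad \Sigma_\eta=\mu\alpha^{-1/2}+\mu^2R,$$
where $R$ is smooth in $(\varepsilon,x)$ up to $\varepsilon=0$. Moreover
$$\nabla_Mh(x,Y)=\big(\sqrt\alpha+O(\mu)\big)\nabla_M\Sigma_\eta(x)+O(|s|).\tag{4}$$
If $\ell$ is analytic, so is $\Sigma_\eta$.

Thus $Y_t$ relaxes towards $Y_*(x_t)$ while $x_t$ descends $\Sigma_\eta$. These results are proved in Appendix A.

## 5 Convergence theorems

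Assumptions 3.1–3.4 are in force throughout this section. The proofs are in Appendix B.

### 5.1 Subcritical regime

**Theorem 5.1.** Let $\varepsilon=-\delta<0$. Every sufficiently close non-exceptional orbit stays in $U$ and has $t_0<\infty$. It converges to a point $x_\infty\in M$, with
$$|w_t-x_\infty|=\Theta(\beta^t),\qquad \beta=\eta\lambda(x_\infty)-1<1 .$$
If $L_0:=L(x_{t_0})\ge2\delta$, then $\eta\lambda(x_t)<2$ for all $t\ge t_0+T$, where
$$T=O\Big(L_0^{-1}\log\big(2+L_0/Y_{t_0}\big)+\delta^{-2\theta}\log\big(2\delta^{1-2\theta}\big)\Big).$$
If $F$ has measure zero in $M$, then $x_\infty\notin F$ for almost every initial point.

Under (MB), the bound is $O(L_0^{-1}\log(1/Y_{t_0})+\delta^{-1})$. The bound in [13] is $O(y_{1,0}^{-2}(L_0/\delta)^\gamma)$ for an unspecified $\gamma>0$. It concerns the dynamics on a centre manifold, where $t_0=0$.

### 5.2 Critical regime

**Theorem 5.2.** Let $\varepsilon=0$. Every sufficiently close non-exceptional orbit stays in $U$ and converges to a point $x_\infty\in F$. As $t\to\infty$,
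$$t^{-1/2}\lesssim|w_t-x_\infty|\lesssim t^{-\frac{1-\theta}{2\theta}},\qquad t^{-1}\lesssim\ell(w_t)\lesssim t^{-\frac1{2\theta}}.$$

For $\theta=\frac12$ this is the rate $\Theta(t^{-1/2})$ of [13], now without (INV) or (STAT). However degenerate an analytic flat minimum is, the loss decays faster than $t^{-1/2}$.

### 5.3 Supercritical regime

Above the threshold, orbits can travel along $F$. The following condition confines them.

- **(TRAP)** $\alpha<\min_K\alpha$ on $F\setminus K$.

It holds trivially when $K=F$. It also holds when $K$ is a strict local maximiser of $\alpha|_F$, after shrinking the neighbourhood that defines $F$.

**Theorem 5.3.** Let $\varepsilon>0$.

1. Every period-two orbit in $U$ satisfies
$$\nabla_M\Sigma_\eta(x)=0,\qquad \lambda(x)-\lambda_*=O(\varepsilon^{1/\theta}),\qquad Y=2\varepsilon/\alpha(x)+O(\varepsilon^{1/\theta}).$$
2. A non-exceptional orbit that stays in $U$ accumulates only on period-two orbits. If $\ell$ is analytic, it converges to a single one.
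3. Under (TRAP), every sufficiently close orbit stays in $U$.

The radius in part 3 does not shrink as $\varepsilon\to0$. Under (MB) we can say where the orbit goes, and analyticity is not needed.

**Theorem 5.4.** Let $\varepsilon>0$ and assume (MB). Let $z_t$ be the point of $F$ nearest to $x_t$.

1. *(Drift.)* Consider a non-exceptional orbit with $t_0<\infty$. From time $t_0+O(\varepsilon^{-1}\log(1/(\varepsilon Y_{t_0})))$ until it leaves $U$,
$$z_{t+1}=z_t-\frac{\varepsilon^2}{\lambda_*}\nabla_F\Big(\frac1\alpha\Big)(z_t)+O(\varepsilon^{5/2}).$$
2. *(Escape.)* If $\nabla_F\alpha$ has no zero on $K$, then $U$ contains no period-two orbit and every non-exceptional orbit leaves $U$.
3. *(Selection.)* Assume (TRAP), and that the critical points of $\alpha|_F$ in $K$ are nondegenerate. Then, for each $\eta$, almost every sufficiently close orbit converges to a period-two orbit at rate $O((1-c\varepsilon^2)^t)$. The limiting base point is within $O(\varepsilon)$ of a local maximiser of $\alpha|_F$.
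4. *(No drift.)* Let $K$ be a point, and assume either $F=K$ or (INV). Then every sufficiently close non-exceptional orbit converges to a period-two orbit at rate $O((1-c\varepsilon)^t)$. Under (INV), the limit lies on an invariant line and $\nabla_M\alpha=0$ on $F$.

Part 4 contains the supercritical theorem of [13]. It also explains why no drift appears there: (INV) forces $\alpha$ to be locally constant on $F$.

## 6 Limitations, discussion and conclusion

The following examples, proved in Appendix C, mark the limits of the theory.

**Proposition 6.1.**

1. Under Assumptions 3.1 and 3.2, if $\alpha<0$ on $K$ and $\varepsilon\ge0$, then every non-exceptional orbit leaves $U$.
2. There is a polynomial least squares loss satisfying Assumption 3.1 with an isolated flat minimum at which the top eigenvalue is double. There $\alpha=8$ for every unit top eigenvector, yet there is no nearby period-two orbit for any $\eta$ near $2/\lambda_*$.
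3. Both upper bounds in Theorem 5.2 are attained for every $\theta=1-\frac1{2k}$, $k\in\mathbb N$. The order $\varepsilon^2$ in Theorem 5.4(3) is also attained.

**Remaining degeneracies:** We do not treat $\alpha=0$ or describe the dynamics at a multiple top eigenvalue. For smooth non-analytic losses outside Theorem 5.4, we prove only accumulation on period-two orbits.

**Form of the results:** All statements are local near $K$ and near $\eta=2/\lambda_*$. Theorem 4.1 describes orbits and is not a conjugacy. In the subcritical regime, [13] gives a quantitative lower bound on $\lambda(x_\infty)-\lambda_*$ under (INV), whereas we prove only that this gap is almost always positive.

**Geometry of flat minima:** It is suggested in [13] that flat minima may differ in quality. Theorem 5.4 shows that GD itself distinguishes between them. Whether large $\alpha$ helps generalisation is open.

## A Normal form for GD

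### A.1 Reduction of the edge coupling

The edge coupling of [10] is
$$\Psi(m,a)=\tfrac12\big(\ell(m+a)+\ell(m-a)\big)-|a|^2/\eta .$$
Its gradient vanishes exactly when $G$ exchanges $m+a$ and $m-a$. Near $K\times\{0\}$, write
$$m=x+n,\quad a=y\nu(x)+b,\qquad x\in M,\quad n\perp T_xM,\quad b\perp\nu(x).$$
Express $\xi=(n,b)$ in local orthonormal frames, analytic if $\ell$ is. Finitely many frames suffice. The derivatives $\nabla_x,\partial_y,\partial_\xi$ refer to the coordinates $(x,y,\xi)$.

**Lemma A.1.** The equation $\partial_\xi\Psi=0$ has a unique small solution $\xi_*(\eta,x,y)$, and $\xi_*=O(y^2)$. The function $\psi=\Psi(x,y,\xi_*)$ equals $\frac12y^2h(x,y^2)$, where $h$ has the regularity and the expansion stated in Theorem 4.1. In particular,
$$\nabla_x\psi=\tfrac12Y\nabla_Mh,\qquad \partial_y\psi=ys.\tag{5}$$

*Proof.* Taylor expansion about $x$ gives
$$\Psi=\tfrac12\mu y^2+\tfrac12\langle n,Hn\rangle+\tfrac12\langle b,(H-\tfrac2\eta)b\rangle+O(|(y,\xi)|^3).\tag{6}$$
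The $n$-block is positive definite by Assumption 3.1. The $b$-block is negative definite because $\lambda$ is simple. The implicit function theorem therefore gives $\xi_*=(n_*,b_*)=O(y^2)$.

Since $\Psi$ is even in $a$, uniqueness makes $n_*$ even and $b_*$ odd in $y$. Hence $b_*=O(y^3)$ and $\psi$ is even. A smooth even function of $y$ is a smooth function of $y^2$, also with parameters [17], and the analytic version follows from the power series. As $\psi(x,0)=0$, this defines $h$. It does not depend on the frames or on the sign of $\nu$.

The equation $\partial_n\Psi=0$ gives $n_*=-\frac12y^2H^+\omega+O(y^4)$. Therefore
$$\psi=\tfrac12\mu y^2+\tfrac12\langle n_*,Hn_*\rangle+\tfrac12y^2\langle\omega,n_*\rangle+\tfrac1{24}y^4D^4\ell[\nu,\nu,\nu,\nu]+O(y^6)=\tfrac12\mu y^2-\tfrac18\alpha y^4+O(y^6).\qquad\square$$

### A.2 An invariant cone

Let $\Pi_T(x)$ and $\Pi_c(x)$ be the orthogonal projections onto $T_xM$ and $T_xM\oplus\mathbb R\nu(x)$, and let $\Pi_s=I-\Pi_c$. Call $v$ *central at $x$* if $|\Pi_sv|\le|\Pi_cv|$. Set
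$$\kappa_0=\max_K\big\|(I-\tfrac2{\lambda_*}H)\Pi_s\big\|<1,\qquad \gamma=\tfrac14(1-\kappa_0),\qquad\kappa=\kappa_0+\gamma .$$

**Lemma A.2.** Let $k\in\{\kappa_0,\kappa\}$, and suppose that $\phi_t,\chi_t\ge0$ satisfy
$$\phi_{t+1}\ge\phi_t-\tfrac\gamma2(\phi_t+\chi_t),\qquad\chi_{t+1}\le k\chi_t+\tfrac\gamma2(\phi_t+\chi_t).$$
If $\chi_t\le\phi_t$, then $\chi_{t+1}\le\phi_{t+1}$ and $\phi_{t+1}\ge(1-\gamma)\phi_t$. Otherwise $\chi_{t+1}\le(k+\gamma)\chi_t$.

*Proof.* Use $\phi_t+\chi_t\le2\max(\phi_t,\chi_t)$ and $k+\gamma<1-\gamma$. $\square$

Along an orbit in $U$, consecutive base points are $O(\rho)$ apart. Suppose that $v_{t+1}=(I-\eta H(x_t)+o(1))v_t$. Then the lemma applies with $k=\kappa_0$ to $\phi_t=|\Pi_c(x_t)v_t|$ and $\chi_t=|\Pi_s(x_t)v_t|$. By the mean value formula, this covers both $v_t=w_{t+1}-w_t$ and $v_t=w_{t+2}-w_t$.

**Lemma A.3.** Let $w_0,\dots,w_n\in U$. Let $g$ be a $C^1$ submersion near $w_n$ such that the range of $Dg(w_n)^T$ consists of vectors central at $x_n$. Then $g\circ G^n$ is a submersion at $w_0$.

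*Proof.* The Jacobians of $G$ are symmetric, so $DG^n(w_0)^T=DG(w_0)\cdots DG(w_{n-1})$. Apply Lemma A.2 along the reversed orbit. It shows that this product annihilates no nonzero central vector. $\square$

### A.3 Proofs of the results in Section 4

*Proof of Theorem 4.1.* Critical points of $\Psi$ correspond to critical points of $\psi$, and $a\ne0$ corresponds to $y\ne0$. So the description of period-two orbits follows from (5).

Put $d_t=\frac12(w_{t+2}-w_t)$. Let $t_0$ be the first time, before the orbit leaves $U$, at which $d_t$ is central at $x_t$. If there is no such time, let $t_0=\infty$. Lemma A.2 gives part 1, and shows that $d_t$ stays central for $t\ge t_0$.

Substituting $\eta\nabla\ell(w_j)=w_j-w_{j+1}$ into the definitions gives the exact identities
$$\Delta m=d_t=-\eta\nabla_m\Psi(m_t,a_t),\qquad \Delta a=(-1)^td_t=\eta\nabla_a\Psi(m_t,a_t).\tag{7}$$
We now drop the index $t$. By (6), $\partial_\xi\Psi=(Q+o(1))(\xi-\xi_*)$ with $Q$ uniformly invertible. Hence (7) gives
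$$|\xi-\xi_*|\lesssim|d|,\qquad|\xi|\lesssim y^2+|d|.\tag{8}$$

Let $e=|y||d|+|d|^2$, so that $e=o(1)|d|$. By (6), both $\partial_\xi\nabla_x\Psi$ and $\partial_\xi\partial_y\Psi$ vanish at $(y,\xi)=0$. Also $\nabla\psi=(\nabla_x\Psi,\partial_y\Psi)$ at $\xi=\xi_*$. So (8) yields
$$\nabla_x\Psi=\nabla_x\psi+O(e),\qquad\partial_y\Psi=\partial_y\psi+O(e).$$
The chain rule gives $\nabla_x\Psi=\Pi_T\nabla_m\Psi+O(e)$ and $\partial_y\Psi=\langle\nu,\nabla_a\Psi\rangle$. Combining these with (7),
$$\Pi_Td=-\eta\nabla_x\psi+O(e),\qquad(-1)^t\langle\nu,d\rangle=\eta\,\partial_y\psi+O(e).\tag{9}$$

For $t\ge t_0$, centrality and (9) give $|d|\le2|\Pi_cd|\lesssim|\nabla\psi|+o(1)|d|$. Therefore
$$|d|\lesssim|\nabla\psi|\lesssim Y|\nabla_Mh|+|y||s|=o(1)|y|,\qquad e\lesssim|y|^3|\nabla_Mh|+Y|s|.\tag{10}$$
Finally, expand the smooth coordinate functions $x(m)$ and $y(m,a)$ along the step (7). This gives
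$$\Delta x=\Pi_Td+O(e),\qquad\Delta y=(-1)^t\langle\nu,d\rangle+O(e).$$
With (5), (9) and (10), these are (1) and (2). Since $w_t=m_t+(-1)^ta_t$, the estimates (8) and (10) give (3). $\square$

*Proof of Proposition 4.2.* If $y_{t_0}=0$, then $w_{t_0}\in M$ by (3), so the orbit is exceptional. If $t_0=\infty$ and the orbit stays in $U$, its even and odd iterates converge at rate $\kappa^t$. If the two limits coincide, they lie in $M$ and the orbit is exceptional. Otherwise they form a period-two orbit.

It remains to prove that the exceptional set is null. On an exceptional orbit, $v_t=w_{t+1}-w_t$ is $O(\kappa^t)$. Since $1-\gamma>\kappa$, Lemma A.2 shows that $v_t$ is never both central and nonzero. The same lemma then gives the uniform bound $|v_t|\le2\kappa^t|v_0|\le C\rho\kappa^t$.

Let $z\in K$. Suppose that two distinct exceptional points $w_0,w_0'$ lie within $2\rho$ of $z$ and differ by a multiple of $\nu(z)$. Put $\zeta_t=w_t-w_t'$ and $u_t=\zeta_{t+1}-\zeta_t=v_t-v_t'$. Subtracting the mean value formulae for $v_{t+1}$ and $v'_{t+1}$ gives
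$$u_{t+1}=(I-\eta H(x_t)+o(1))u_t+O(\rho\kappa^t|\zeta_t|).$$
So Lemma A.2 applies with $k=\kappa$ to
$$\phi_t=|\Pi_c(x_t)u_t|,\qquad\chi_t=|\Pi_s(x_t)u_t|+\sqrt\rho\,\kappa^t|\zeta_t|.$$
As $u_0=-2\zeta_0+o(1)|\zeta_0|$, we have $\chi_0<\phi_0$. Hence $|u_t|\ge(1-\gamma)^t\phi_0$, contradicting $u_t=O(\kappa^t)$.

Thus, within $2\rho$ of $z$, the exceptional set meets each line parallel to $\nu(z)$ at most once. It is a Borel set, so it is null by Fubini's theorem. $\square$

*Proof of Proposition 4.3.* Extend $h$ locally to negative $Y$. We have $s=\mu-Yc(\eta,x,Y)$ with $c$ smooth and $c(\eta,x,0)=\alpha/2>0$. So $Y_*$ is smooth, $Y_*=\mu/c(\eta,x,Y_*)$, and $|s|\asymp|Y-Y_*|$.

At $Y_*$, the equation $s=0$ reads $h=-Y_*\partial_Yh$. Hence
$$\Sigma_\eta=Y_*\sqrt{-\partial_Yh(x,Y_*)},\qquad -\partial_Yh(x,0)=\alpha/4 .$$
This gives the two expansions and the regularity claims.

Since $Y_*$ is a critical point of $Yh$, differentiating $\Sigma_\eta^2$ gives $2\Sigma_\eta\nabla_M\Sigma_\eta=Y_*\nabla_Mh(x,Y_*)$. Divide by $Y_*$ and use $|Y-Y_*|\lesssim|s|$ to obtain (4). $\square$

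## B Convergence theorems

### B.1 Lyapunov functions and confinement

One-step estimates below refer to times $t\ge t_0$ before the orbit leaves $U$. Since $\nabla_M\lambda=0$ on $K$, we have $\nabla_M\lambda=o(1)$. Equations (1) and (2) give
$$\Delta x=-\tfrac\eta2Y\big(\nabla_M\lambda+O(|\mu|+Y)+o(1)|\nabla_M\lambda|\big),\tag{11}$$
$$\Delta Y=Y\big(2\eta\mu-\eta\alpha Y+o(1)(|\mu|+Y)\big).\tag{12}$$
In particular, $Y_t$ stays positive on a non-exceptional orbit.

We use two elementary facts. First, suppose that $N_t\ge0$, $\Delta N\le-cY_tD_t^2$ and $N_t^\vartheta\lesssim D_t$ for some $\vartheta\in(0,1)$. Then concavity gives, as in [1],
$$Y_tD_t\lesssim N_t^{1-\vartheta}-N_{t+1}^{1-\vartheta}.\tag{13}$$
Second, for small positive $Y_t$,
$$Y_{t+1}\ge Y_t(1-CY_t)\quad\Longrightarrow\quad Y_{t+1}^{-1}\le Y_t^{-1}+2C.\tag{14}$$

**Lemma B.1.** Put $Z=Y+\delta$ and $\Gamma=|\nabla_M\lambda|+Z$. There are constants $k,C_0>0$ such that $E=L+kZ^2$ satisfies $E^\theta\lesssim\Gamma\lesssim E^{1/2}$. Whenever $\Gamma\ge C_0\varepsilon$, one also has
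$$-CY\Gamma^2\le\Delta E\le-cY\Gamma^2,\qquad|\Delta x|\lesssim Y\Gamma.\tag{15}$$
An $r$-close orbit satisfies $\operatorname{dist}(w_t,K)\lesssim r^{2-2\theta}+r^{1/2}$ up to and including the first $t\ge t_0$ with $\Gamma_t<C_0\varepsilon$. If there is no such $t$, the bound holds for all time.

*Proof.* Assumption 3.4 gives $E^\theta\lesssim\Gamma$ and $L=o(1)|\nabla_M\lambda|$. Since $L$ is smooth and nonnegative, $|\nabla_M\lambda|^2\lesssim L$, so $\Gamma\lesssim E^{1/2}$.

Put $B=L+\max(\varepsilon,0)$, so that $\mu=B-\delta$. By (12), $\Delta Z\le Y(CB-cZ)$ and $|\Delta Z|\lesssim Y(B+Z)$. With (11), Taylor's theorem and Young's inequality, we get
$$\Delta L\le Y\big(-c|\nabla_M\lambda|^2+CZ^2+CB^2\big),\qquad\Delta(Z^2)\le Y\big(-cZ^2+CB^2\big).$$
For $k$ large, it follows that $\Delta E\le Y(-c\Gamma^2+CB^2)$. If $\Gamma\ge C_0\varepsilon$, then $B\le(o(1)+C_0^{-1})\Gamma$. A large $C_0$ therefore gives the upper bound on $\Delta E$. The other bounds in (15) follow directly from (11) and (12).

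By Theorem 4.1(1), an $r$-close orbit stays within $O(r)$ of $K$ until time $t_0+1$. Hence $E_{t_0}=O(r^2)$. While (15) holds, (13) gives $|x_t-x_{t_0}|\lesssim r^{2-2\theta}$, and $Y_t\lesssim E_t^{1/2}\lesssim r$. By (3) and induction, the orbit stays in $U$ for small $r$ and satisfies the stated bound. $\square$

Suppose now that $\varepsilon\le0$. Then (15) always holds, so sufficiently close orbits stay in $U$. There is no period-two orbit in $U$, because on one $E$ would be constant while $Y\Gamma^2>0$. By Proposition 4.2, sufficiently close non-exceptional orbits have $t_0<\infty$. Until Section B.4 we shift time so that $t_0=0$.

Define
$$P=E-k\delta^2-\delta=\mu+kY(Y+2\delta).$$
The sequence $P_t$ decreases, $\mu\le P$, and $\mu=P-o(1)Y$. Thus (12) gives constants $c_1,C_1>0$ such that
$$Y_{t+1}\ge Y_t(1+c_1P_t-C_1Y_t)\qquad\text{whenever }P_t\ge0.\tag{16}$$

**Lemma B.2.** Let $\varepsilon\le0$, $Y_0>0$ and $P_0\ge\delta$. There are a constant $b>0$ and a time $t_1\lesssim P_0^{-1}\log(2+P_0/Y_0)$ such that $Y_{t_1}\ge bP_0$. Moreover $Y_{t+1}\ge bP_t$ for all $t\ge t_1$ with $P_t\ge0$.

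*Proof.* Note that $P_0>0$. Put $b_0=c_1/(2C_1)$. Let $t_1$ be the first time at which $Y_t\ge b_0P_0/2$ or $P_t<P_0/2$. Before $t_1$, (16) gives $\Delta Y\ge\frac14c_1P_0Y$. This bounds $t_1$ and shows that
$$Y_{t_1}\ge\tfrac14c_1P_0\sum_{t<t_1}Y_t .$$
By (15), $|\Delta P|\lesssim YE\lesssim YP_0$. So if $P_{t_1}<P_0/2$, the sum is bounded below by a positive constant. In either case $Y_{t_1}\ge bP_0$ for a constant $b\le b_0$.

The right side of (16) is increasing in $Y_t$, and is at least $bP_t$ when $Y_t=bP_t$. Since $P_t$ decreases, the last claim follows by induction. $\square$

### B.2 Subcritical regime

*Proof of Theorem 5.1.* **Convergence.** Since $\Gamma\ge\delta$, (15) gives $\sum Y_t<\infty$. So $x_t$ and $w_t$ converge to the same point $x_\infty\in M$.

If $P_t\ge0$ for all $t$, then (16) and (14) would give $\sum Y_t=\infty$. Hence there is a first time $T$ with $P_T<0$, and $\mu(x_t)\le P_T<0$ for all $t\ge T$.

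By (2), $y_{t+1}/y_t\to1+\eta\mu(x_\infty)=\beta\in(0,1)$. Thus $y_t$ decays geometrically, and $|x_t-x_\infty|\lesssim\sum_{j\ge t}Y_j=O(Y_t)$ as $t\to\infty$. The errors $|y_{t+1}/y_t-\beta|$ are therefore summable. By (3), $|w_t-x_\infty|=\Theta(|y_t|)=\Theta(\beta^t)$.

**Length of the transient.** If $L_0\ge2\delta$, then $P_0\ge L_0/2\ge\delta$. Lemma B.2 gives $t_1\lesssim L_0^{-1}\log(2+L_0/Y_0)$. For $t_1\le t<T$ we have $Y\ge bP$ and $E\ge P+\delta$, so
$$\Delta P\le-cY(P+\delta)^{2\theta}\le-cbP(P+\delta)^{2\theta}.$$
We split these times into three phases.

- While $P\ge\delta$, the quantity $P^{-2\theta}$ grows by at least a constant per step. This lasts $O(\delta^{-2\theta})$ steps.
- Next, $P$ contracts by a factor $1-cb\delta^{2\theta}$ per step. So the first time $t_2\ge t_1$ with $P<\delta^{2\theta}$ occurs within a further $O(\delta^{-2\theta}\log(2\delta^{1-2\theta}))$ steps.
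- Lemma B.2 gives $Y_{t_2}\ge b\delta^{2\theta}$. By (14), $Y_t\gtrsim(\delta^{-2\theta}+t-t_2)^{-1}$ for $t_2\le t<T$. On the other hand, $\Delta P\le-c\delta^{2\theta}Y$ gives $\sum_{t_2\le t<T-1}Y_t\le1/c$. Hence $T-t_2\lesssim\delta^{-2\theta}$.

**Suboptimality.** We use the following result [6]. Consider a manifold of fixed points of a smooth map, whose transverse multipliers lie in the open unit disc. Near it, the map $\Phi$ sending a point to the limit of its orbit is $C^1$.

This applies near $x_\infty$. From $\Phi\circ G=\Phi$ and $\Phi|_M=\mathrm{id}$ we get $D\Phi(x_\infty)=\Pi_T(x_\infty)$. By Lemma A.3 with $n$ large, the limit map $\Phi\circ G^n$ is a submersion to $M$ near $w_0$. Preimages of null sets under submersions are null, and so is the exceptional set. $\square$

### B.3 Critical regime

*Proof of Theorem 5.2.* Here $P=E>0$. By Lemma B.2, $Y_t\ge bE_t$ for $t\ge t_1$. So (15) gives $\Delta E\le-cE^{1+2\theta}$, and hence
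$$E_t=O(t^{-a}),\qquad a=\tfrac1{2\theta}\le1 .$$
By (13), $x_t$ converges to a point $x_\infty\in F$, with $|x_t-x_\infty|\lesssim E_t^{1-\theta}$.

Next, (12) and $L\le E$ give $Y_{t+1}\le Y_t(1+C't^{-a}-cY_t)$, where $C'$ may depend on the orbit. Let $\bar Y=O(\rho^2)$ be an upper bound for $Y$ on $U$. The right side is increasing in $Y_t\in[0,\bar Y]$. Choose $t_2$ so large that $B=\bar Yt_2^a$ satisfies $cB\ge C'+1$. If $t\ge t_2$ and $Y_t\le Bt^{-a}$, then
$$Y_{t+1}\le Bt^{-a}(1-t^{-a})\le B(t+1)^{-a}.$$
Thus $Y_t=O(t^{-a})$. By (16) and (14), also $Y_t\gtrsim1/t$.

By (3), $\ell(w_t)\asymp Y_t$ and $|y_t|\lesssim|w_t-x_\infty|\lesssim|y_t|+E_t^{1-\theta}$. Since $1-\theta\le\frac12$, all four bounds follow. $\square$

### B.4 Supercritical regime

Now $\mu\ge\varepsilon>0$, so (12) gives $Y_{t+1}\ge Y_t(1+c\varepsilon-CY_t)$. With $b=c/(2C)$, the sequence $Y_t$ grows by a factor of at least $1+c\varepsilon/2$ until it reaches $b\varepsilon$. By monotonicity of the lower bound, it then stays above $b\varepsilon$. Thus, for non-exceptional orbits,
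$$Y_t\ge b\varepsilon\qquad\text{for }t\ge t_0+C\varepsilon^{-1}\log(1/Y_{t_0}).\tag{17}$$

**Lemma B.3.** Put $D=|\nabla_M\Sigma_\eta|+|s|$. There is a constant $k'>0$ such that $V=\Sigma_\eta+k's^2$ satisfies
$$\Delta V\le-cYD^2,\qquad|\Delta x|+|\Delta Y|\lesssim YD,\qquad|w_{t+2}-w_t|^2\lesssim YD^2.\tag{18}$$
The gradient of $V$ in $(x,Y)$ is $O(D)$.

*Proof.* By (4), $|\nabla_Mh|\lesssim D$. All claims except the decrease of $V$ now follow from (1)–(3) and the definition of $V$.

Put $\iota=|y|+|s|+|\nabla_M\lambda|$, which is $o(1)$. By (2), $\Delta Y=Y(2\eta s+O(\iota D))$. Moreover $\partial_Ys=-\alpha/2+O(\iota)$ and $\nabla_Ms=O(\iota)$. The last estimate is where flatness matters. Taylor's theorem gives
$$\Delta s=-Y\big(\eta\alpha s+O(\iota D)\big).\tag{19}$$
Hence $\Delta(s^2)\le Y(-cs^2+o(1)D^2)$. By (1), (4) and Young's inequality,
$$\Delta\Sigma_\eta\le Y\big(-c|\nabla_M\Sigma_\eta|^2+Cs^2\big).$$
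Choose $k'$ large and then $\rho$ small. $\square$

*Proof of Theorem 5.3.* **Part 1.** On a period-two orbit, $s=0$ and $\nabla_Mh=0$. So $Y=Y_*$ and $\nabla_M\Sigma_\eta=0$. Since $E$ is constant on the orbit, Lemma B.1 forces $\Gamma<C_0\varepsilon$. Assumption 3.4 then gives $L=O(\varepsilon^{1/\theta})$. The formula for $Y$ follows from Proposition 4.3, since $1/\theta\le2$.

**Part 2.** By Proposition 4.2 we may assume $t_0<\infty$. Then $V_t$ decreases to a limit $V_\infty\ge0$, and (18) gives $w_{t+2}-w_t\to0$. By (17) and (3), the orbit stays away from $M$. So every accumulation point has period exactly two.

Let $\ell$ be analytic. Then $V$ is analytic, and it equals $V_\infty$ on the compact accumulation set of $(x_t,Y_t)$. Łojasiewicz's theorem gives $(V_t-V_\infty)^\vartheta\le C'D_t$ for large $t$, where $\vartheta<1$ and $C'$ may depend on the orbit. By (13), $\sum Y_tD_t<\infty$. By (17) and (18), $\sum|w_{t+2}-w_t|<\infty$. So the even and odd iterates converge.

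**Part 3.** Let $\alpha_K=\min_K\alpha$ and $S=\{x\in M:\rho/4\le\operatorname{dist}(x,K)\le\rho/2\}$. We claim that
$$\liminf_{\varepsilon\downarrow0}\ \inf_S\ \Sigma_\eta/\varepsilon>\alpha_K^{-1/2}.\tag{20}$$
Take $\varepsilon_j\downarrow0$ and points of $S$ converging to $x$, along which $\Sigma_\eta/\varepsilon_j$ is bounded. Since $\Sigma_\eta\asymp L+\varepsilon$, we have $x\in F\setminus K$. By Proposition 4.3, the lower limit along this sequence is at least $\alpha(x)^{-1/2}$. This exceeds $\alpha_K^{-1/2}$ by (TRAP). Compactness of $S$ now gives (20).

Consider an $r$-close orbit, and let $t_1$ be the first $t\ge t_0$ with $\Gamma_t<C_0\varepsilon$. By Lemma B.1, we may assume $t_1<\infty$, and $\operatorname{dist}(w_{t_1},K)\to0$ uniformly as $r\to0$. At time $t_1$ we have $L=O(\varepsilon^{1/\theta})$ and $s=O(\varepsilon)$. Hence $V_{t_1}/\varepsilon$ is at most $\alpha_K^{-1/2}$ plus a term that tends to zero with $r$. For small $r$, (20) gives $V_{t_1}<\inf_S\Sigma_\eta$.

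While the orbit remains in $U$ after $t_1$, we have $\Sigma_\eta(x_t)+k's^2\le V_{t_1}=O(\varepsilon)$. So $x_t\notin S$ and $Y_t\lesssim\mu+|s|=O(\sqrt\varepsilon)$. For small $r$, the steps of $x_t$ are too short to cross $S$. Therefore $\operatorname{dist}(x_t,K)<\rho/4$, and $w_{t+1}=x_t+O(|y_t|)$ lies in $U$. Induction completes the proof. $\square$

*Proof of Theorem 5.4.* Use tubular coordinates $(z,u)$ for $F$ in $M$, where $z$ is the nearest point of $F$. At $\varepsilon=0$, the function $\Sigma_\eta=L(\alpha^{-1/2}+LR)$ vanishes on $F$ and is Morse–Bott there. So for small $\varepsilon$ it is uniformly strongly convex in $u$, with a smooth minimiser $u_\varepsilon(z)=O(\varepsilon)$.

Put $\sigma_\varepsilon(z)=\Sigma_\eta(z,u_\varepsilon(z))$. At $\varepsilon=0$ we have $\sigma_\varepsilon=0$ and $\partial_\varepsilon\sigma_\varepsilon=\alpha^{-1/2}$. Hence
$$\sigma_\varepsilon=\varepsilon\,\alpha^{-1/2}|_F+O(\varepsilon^2)\quad\text{in }C^2.\tag{21}$$
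Critical points of $\Sigma_\eta$ correspond to those of $\sigma_\varepsilon$, with the same index and nullity. Also
$$W:=V-\sigma_\varepsilon(z)\asymp|u-u_\varepsilon(z)|^2+s^2\lesssim D^2.\tag{22}$$

**Part 1.** By (18), (21) and (22),
$$\Delta W\le-cYD^2+C\varepsilon YD\le Y(-c'W+C'\varepsilon^2).$$
So $W=O(\varepsilon^2)$ from $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps after the time in (17). From then on, $u$, $s$, $Y$, $\nabla_M\lambda$ and $D$ are $O(\varepsilon)$, and $L=O(\varepsilon^2)$.

Equation (19) now gives $|s_{t+1}|\le(1-cY_t)|s_t|+CY_t\varepsilon^{3/2}$. After another $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps, $s=O(\varepsilon^{3/2})$, and so $Y=2\varepsilon/\alpha(z)+O(\varepsilon^{3/2})$. Then (1) becomes
$$\Delta x=-\tfrac\eta2Y\nabla_M\lambda+\tfrac\eta8Y^2\nabla_M\alpha+O(\varepsilon^{5/2}).$$
The derivative of $x\mapsto z$ is within $O(\varepsilon)$ of the orthogonal projection onto $T_zF$. That projection of $\nabla_M\lambda(x)$ is $O(|u|^2)$, because the Hessian of $\lambda$ at $z$ has range orthogonal to $T_zF$. Therefore
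$$\Delta z=\frac{\eta\varepsilon^2}{2\alpha^2}\nabla_F\alpha+O(\varepsilon^{5/2}).$$
Since $\eta/2=1/\lambda_*+O(\varepsilon)$, this is the claim.

**Part 2.** By (21), $\Sigma_\eta$ has no critical point near $K$. Apply parts 1 and 2 of Theorem 5.3.

**Part 3.** By (21) and the implicit function theorem, $\Sigma_\eta$ has finitely many critical points near $K$. Each is nondegenerate and lies within $O(\varepsilon)$ of a critical point of $\alpha^{-1/2}|_F$ of the same index. By Theorem 5.3, a sufficiently close non-exceptional orbit stays in $U$ and has finitely many accumulation points. Since $w_{t+2}-w_t\to0$, it converges to one period-two orbit $\{w,w'\}$, with base point $x$.

*Suppose that $x$ has index zero.* Then it is near a local maximiser of $\alpha|_F$. Near $x$, (21) and (22) give $V-V_\infty\lesssim D^2/\varepsilon$. By (17) and (18), $V_t-V_\infty=O((1-c\varepsilon^2)^t)$. As $|w_{t+2}-w_t|^2\lesssim V_t-V_\infty$, the stated rate follows with a smaller $c$. If $t_0=\infty$, the rate $\kappa^t$ is faster still.

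*Suppose that $x$ has index $j\ge1$.* We show that only a null set of orbits in $U$ converges to $\{w,w'\}$.

First we count the negative eigenvalues of $\nabla^2\Psi$ by Schur complements. The $\xi$-block contributes $p-1$, by (6). Next, $\partial_y^2\psi=2Y\partial_Ys<0$ contributes one. What remains is the Hessian of $\frac12\Sigma_\eta^2$, which contributes $j$. The total is $p+j$.

Following [15], put $A=DG(w)$, $A'=DG(w')$ and
$$\mathcal S(\varrho)=\begin{pmatrix}-A&\varrho I\\\varrho I&-A'\end{pmatrix}.$$
The matrix $\mathcal S(1)$ is the Hessian of $2\eta\Psi$ in the variables $m\pm a$. For large $\varrho$, the matrix $\mathcal S(\varrho)$ has $p$ positive and $p$ negative eigenvalues. So it is singular for some $\varrho>1$. A kernel vector shows that $\varrho^2$ is an eigenvalue of $DG^2(w)=A'A$.

We now use the centre-stable manifold theorem [8, Theorem 5.1], which does not require invertibility. It says that the points whose forward $G^2$-orbits stay near $w$ lie in a $C^1$ submanifold. This submanifold is tangent at $w$ to the sum of the generalised eigenspaces of $A'A$ with eigenvalues of modulus at most one.

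Let $\varphi$ be a unit eigenvector of $(A'A)^T$ for $\varrho^2$. It is orthogonal to that tangent space. So the submanifold lies locally in $\{g=0\}$ for a $C^1$ function $g$ with $\nabla g(w)=\varphi$. Since $(A'A)^T=(I-\eta H(x))^2+o(1)$ and $\varrho>1$, we have $\Pi_s\varphi=o(1)$.

If an orbit in $U$ converges to $\{w,w'\}$, then $g(G^n(w_0))=0$ for all large $n$ of one parity. For such $n$, Lemma A.3 shows that $g\circ G^n$ is a submersion at $w_0$. These initial points therefore lie in countably many hypersurfaces.

**Part 4.** We first show that $\sigma_\varepsilon$ is constant near $K$. This is trivial if $F=K$.

Under (INV), fix $z\in F$ and take $m=z+n_1\nu(z)$, $a=y\nu(z)$. Both $\nabla_m\Psi$ and $\nabla_a\Psi$ are then parallel to $\nu(z)$. As $\lambda>0$, the implicit function theorem gives a small $n_1$ with $\nabla_m\Psi=0$. At this point $\partial_\xi\Psi=0$, so $\xi_*=(n_1\nu,0)$. Also $\nabla_x\Psi=0$ there, because derivatives of $\nu$ are orthogonal to $\nu$.

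Thus $\nabla_Mh(z,Y)=0$ for all small $Y$. The coefficient of $Y$ gives $\nabla_M\alpha(z)=0$, and (4) gives $\nabla_M\Sigma_\eta(z)=0$. So $u_\varepsilon=0$, the function $\sigma_\varepsilon$ is constant near $K$, and every nearby period-two orbit lies on an invariant line.

In both cases, (18) and (22) now give $\Delta W\le-cYD^2$ and $W^{1/2}\lesssim D$. For an $r$-close orbit with $t_0<\infty$, we have $W_{t_0}=O(r^2)$. By (13), $x_t$ travels a total distance $O(r)$, and $Y_t\lesssim\mu+|s|=O(r)$. So the orbit stays in $U$.

By (17), $W_t=O((1-c\varepsilon)^t)$. Since $|w_{t+2}-w_t|^2\lesssim W_t$, the stated rate follows, and the limit has period two by (17). Orbits with $t_0=\infty$ stay within $O(r)$ of $K$ and are covered by Proposition 4.2. $\square$

## C Diagonal linear networks and other examples

*Proof of Proposition 3.5.* Let $w\in M$ be a point where $\lambda$ is simple. Put $J=Df(w)=2X\operatorname{diag}(w)$ and $N=JJ^T$. Let $u$ be a unit top eigenvector of $N$, and put $g=X^Tu$. Then
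$$\nu=2\lambda^{-1/2}\,w\odot g,\qquad Q:=D^2f[\nu,\nu]=2X(\nu\odot\nu),\qquad J(g\odot\nu)=\tfrac12\sqrt\lambda\,Q .$$
Differentiating $\ell$ gives $\omega=4\sqrt\lambda\,g\odot\nu+J^TQ$ and $D^4\ell[\nu,\nu,\nu,\nu]=3|Q|^2$. In particular $J\omega=(2\lambda I+N)Q$. Since $H^+=J^TN^{-2}J$ and $N\preceq\lambda I$,
$$\alpha=|(I+2\lambda N^{-1})Q|^2-|Q|^2\ge8|Q|^2 .$$

At a critical point of $\lambda|_M$ we have $\Pi_T\omega=\nabla_M\lambda=0$, so $g\odot\nu$ lies in the range of $J^T$. If $Q=0$, it also lies in $\ker J$, so it vanishes. Then $\nu\odot\nu=2\lambda^{-1/2}w\odot g\odot\nu=0$, which is impossible. Hence $\alpha>0$. The remaining assumptions follow from regularity and analyticity.

If $X$ has positive entries, then $M$ is compact and $N$ has positive entries. By the Perron–Frobenius theorem, $\lambda$ is simple everywhere and $u$ can be taken positive. This proves the second claim.

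Finally, suppose that the line through $w$ is locally invariant. Then $\omega\parallel\nu$. This implies $Q\parallel u$, and then $g\odot\nu\parallel\nu$. So $g$ is constant on the support of $w$.

In the stated example, $w\odot w=(2-c,1-c,c)$ with $c\in[0,1]$. Any two columns of $X$ are independent, so $\tau$ is regular. If $c>0$, then $g_3=g_1+g_2>g_1$, a contradiction. If $c=0$, then $g_1=g_2$ forces $u\parallel(1,1)$. But $(1,1)$ is not an eigenvector of $N=4\left(\begin{smallmatrix}9&6\\6&6\end{smallmatrix}\right)$. $\square$

*Proof of Proposition 6.1.* **Part 1.** Here $\mu\ge0$ and $\alpha<0$, so $s>0$ whenever $Y>0$. Hence $U$ contains no period-two orbit. A non-exceptional orbit staying in $U$ would have $t_0<\infty$ and $Y_{t_0}>0$. Equation (12) does not use the sign of $\alpha$, and it gives $\Delta Y\ge cY^2$. This contradicts the boundedness of $Y_t$.

**Part 2.** On $\mathbb C^2=\mathbb R^4$, take $f(u,v)=v+u\bar v-|v|^2v$ and $\ell=\frac12|f|^2$. Near the origin, $M=\{v=0\}$ and the nonzero Hessian eigenvalues are $(1\pm|u|)^2$. So the origin is an isolated flat minimum with a double top eigenvalue. For each unit top eigenvector there, $\omega$ is tangent to $M$ and $D^4\ell[\nu,\nu,\nu,\nu]=-24$. Thus $\alpha=8$.

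We have $\nabla_u\ell=fv=(1+o(1))v^2$ and $\nabla_v\ell=(1+o(1))v$. For $\eta$ near $2$, it follows that
$$v_{t+1}=-(1+o(1))v_t,\qquad u_{t+2}-u_t=-(4+o(1))v_t^2 .$$
The last expression is nonzero off $M$, so there is no period-two orbit near the origin.

**Part 3.** On $\mathbb R^2$, take $f(u,v)=A(u)v-B(u)v^3$, $\ell=\frac12f^2$ and $K=\{0\}$. On $M=\{v=0\}$ one has $\lambda=A^2$ and $\alpha=8AB$.

Let $A=1+u^{2k}$ and $B=1$, so that $\theta=1-\frac1{2k}$. For $k=1$, the two sides of each bound in Theorem 5.2 agree. For $k\ge2$, take a sufficiently close non-exceptional orbit with $u_0\ne0$ and $\varepsilon=0$. Then
$$u_{t+1}=u_t\big(1-O(u_t^{2k-2}v_t^2)\big),\qquad v_t^2\asymp\ell(w_t)=O\big(t^{-k/(2k-1)}\big).$$
The increments of $u_t^{2-2k}$ are $O(v_t^2)$. Summing them gives $|u_t|\gtrsim t^{-1/(4k-2)}=t^{-(1-\theta)/(2\theta)}$. By Lemma B.2, $\ell(w_t)\asymp Y_t\gtrsim L(x_t)\gtrsim t^{-1/(2\theta)}$ for large $t$.

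Now let $A=1$ and $B=1-u^2$. The hypotheses of Theorem 5.4(3) hold, and $u_{t+1}=u_t(1-2\eta f(w_t)v_t^3)$. Along an orbit that converges to a period-two orbit, eventually $f(w_t)v_t^3\asymp\varepsilon^2$. So if $u_0\ne0$, then $u_t\to0$ with contraction factor $1-\Theta(\varepsilon^2)$. $\square$
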